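# THE PRICE OF FINITE REDUCTION IN SEMI-INFINITE MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We ask how much the trade-off constant $K$ of a properly efficient solution grows when only $k$ well-chosen restrictions are kept. We consider smooth programs with $n\ge2$ variables and $p$ objectives, under the Mangasarian-Fromovitz qualification and $(\Phi,\rho)$-invexity on the whole domain, with $\rho\ge0$. For $k=n$, the worst factor by which $1+K$ is multiplied is exactly $\min\{p,n-1\}$. For $n\le k\le n^\beta$, it has the order $1+\min\{pn/k,\ n^2/k+\sqrt n\}$, with constants depending only on $\beta$. For arbitrary $k\ge n$ we determine it within a factor $O(\sqrt{\log n})$. If $n\ge3$ and $p\ge2$, the constant can always be preserved if and only if $k\ge p(n-1)$. Under weak $(\Phi,\rho)$-invexity no such bounds hold.

*AMS 2020 Subject Classification:* 90C34, 90C29, 52A35.

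*Key words:* multiobjective programming, proper efficiency, invexity, quantitative Helly theorem.

## INTRODUCTION

A basic fact of semi-infinite programming is that few restrictions matter. Under convexity and regularity assumptions, a scalar program with $n$ variables has a subprogram with $n$ restrictions and the same value. We refer to Ben-Tal, Ben-Israel and Rosinger [3], Borwein [4] and the survey [13].

Caristi, Ferrara and Ştefănescu [9] obtained a multiobjective counterpart, based on the $(\Phi,\rho)$-invexity of [8]. By their Theorem 6, a properly efficient solution satisfies the Kuhn-Tucker conditions with positive weights $\lambda_i$ and at most $n$ restrictions. Their sufficiency criteria, applied to the reduced problem, then show that the solution stays properly efficient when the other restrictions are deleted. They point out the computational importance of the bound $n$.

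Proper efficiency in the sense of Geoffrion [12] is a quantitative property, since it bounds the ratio of gains to losses by a constant $K$. Solutions with a prescribed constant were studied in [19] and [14], and the effect of transforming the objectives in [17]. The argument of [9] gives the reduced problem the constant $(p-1)\max\lambda_i/\lambda_j$, and does not compare it with the original one. We ask how much of the trade-off guarantee is lost by keeping $n$ restrictions, and how fast it is recovered by keeping more. The question is of the quantitative Helly type initiated in [1], and we have not found it in the literature.

Under the assumptions listed in the abstract, the answer is given in Theorems 6 and 7. The worst loss with $n$ restrictions is exactly $\min\{p,n-1\}$. With many objectives and polynomially many restrictions there are three regimes. The loss first decreases like $n^2/k$, then stays at the order $\sqrt n$, and finally decreases like $pn/k$. All the lower bounds come from linear programs.

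The problem under consideration is
$$(VP):\quad \min\{f(x)\mid x\in X_0,\ g(x,y)\le0\ \ \forall y\in Y\},$$
where $X_0\subseteq\mathbb R^n$ is open, $n\ge2$, and $Y$ is a compact subset of a Banach space. The function $f=(f_1,\dots,f_p)$ is differentiable, and $g$ and $\nabla_xg$ are continuous on $X_0\times Y$. For $S\subseteq Y$ put
$$X_S=\{x\in X_0\mid g(x,y)\le0\ \ \forall y\in S\}.$$
We fix $a\in X_Y$ and write $J(a)=\{y\in Y\mid g(a,y)=0\}$. As usual, $r_+=\max\{r,0\}$.

*Definition 1.* The trade-off constant $K(S)$ is the least $K\ge0$ such that
$$f_i(a)-f_i(x)\le K\max_j\,(f_j(x)-f_j(a))_+\quad\text{for all }x\in X_S\text{ and all }i.\tag{1}$$
If there is no such $K$, then $K(S)=\infty$. We put $\kappa(S)=1+K(S)$.

Thus $a$ is properly efficient on $X_S$ if and only if $K(S)<\infty$, and always $K(S)\ge K(Y)$.

## $(\Phi,\rho)$-INVEXITY AND THE TRADE-OFF CONSTANT

Let $\Phi:X_0\times X_0\times\mathbb R^{n+1}\to\mathbb R$ be convex in its last argument, with $\Phi(x,a,(0,r))\ge0$ for $r\ge0$, and let $\rho:X_0\times X_0\to\mathbb R$.

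*Definition 2* ([8], [9]). A differentiable function $\varphi$ is $(\Phi,\rho)$-invex at $a$ if
$$\Phi(x,a,(\nabla\varphi(a),\rho(x,a)))\le\varphi(x)-\varphi(a)\quad\text{for all }x\in X_0.$$
It is $(\Phi,\rho)$-quasi invex at $a$ if the left side is nonpositive whenever the right side is.

We require these properties on all of $X_0$, because deleting restrictions enlarges the feasible set. Write $v_i=\nabla f_i(a)$ and $h_y=\nabla_xg(a,y)$.

*Definition 3.* The pair $((VP),a)$ is admissible if $a$ is properly efficient and the following hold.

(H1) $0\notin\operatorname{co}\{h_y\mid y\in J(a)\}$.

(H2) For some $\Phi$ and nonnegative $\rho_i,\rho_y$, each $f_i$ is $(\Phi,\rho_i)$-invex at $a$, and each $g(\cdot,y)$, $y\in J(a)$, is $(\Phi,\rho_y)$-quasi invex at $a$.

The price of the reduction to $k$ restrictions is
$$L(n,p,k)=\sup\ \inf_{S\subseteq Y,\ |S|\le k}\frac{\kappa(S)}{\kappa(Y)},$$
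where the supremum is over all admissible pairs with $n$ variables and $p$ objectives.

Condition (H1) is the Mangasarian-Fromovitz qualification. Both conditions hold for convex programs with a Slater point. Unless stated otherwise, the pair is admissible from now on.

Put
$$P=\operatorname{co}\{0,v_1,\dots,v_p\},\qquad N_S=\operatorname{cone}\{h_y\mid y\in S\cap J(a)\},\qquad N=N_Y,$$
$$T_S=\{d\mid\langle z,d\rangle\le0\ \ \forall z\in N_S\},$$
where cones are convex and contain $0$. By (H1) there is $d_0$ with $\langle h_y,d_0\rangle<0$ on the compact set $J(a)$. Hence $N$ is closed and pointed.

The first lemma shows that $K(S)$ depends only on the gradients. Conditions of this kind for convex data are given in [14]. The passage from $\Phi$ to a linear kernel is a familiar device, cf. [7].

**LEMMA 1.** *Let $S$ be finite or $S=Y$, and let $0\le K<\infty$. The following are equivalent:*

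(i) $K(S)\le K$;

(ii) $-\langle v_i,d\rangle\le K\max_{w\in P}\langle w,d\rangle$ *for all $i$ and all $d\in T_S$;*

(iii) $-v_i\in KP+N_S$ *for all $i$.*

*Proof.* The set $KP+N_S$ is closed and convex. Its support function equals the right side of (ii) on $T_S$ and is infinite elsewhere. Thus (ii) and (iii) are equivalent.

Assume (i), and let $d\in T_S$ and $\varepsilon>0$. The point $x=a+t(d+\varepsilon d_0)$ belongs to $X_S$ for small $t>0$. As in [9, Lemma 1], this follows from the mean value theorem for $y$ near $S\cap J(a)$, and from continuity and compactness for the other $y\in S$. Insert $x$ in (1), divide by $t$, and let first $t$ and then $\varepsilon$ tend to $0$. This gives (ii).

Assume (ii), and fix $x\in X_S$. The function $\Psi(z)=\inf_{r\ge0}\Phi(x,a,(z,r))$ is convex, never equals $+\infty$, and satisfies $\Psi(0)\ge0$. It is therefore finite everywhere and has a subgradient $\eta$ at $0$. Thus $\Phi(x,a,(z,r))\ge\langle z,\eta\rangle$ for all $z$ and $r\ge0$. By (H2), $\eta\in T_S$ and $\langle v_j,\eta\rangle\le f_j(x)-f_j(a)$ for all $j$. Now (ii) with $d=\eta$ gives (1). □

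*Remark 1.* Let $\Lambda_S$ be the set of Kuhn-Tucker weights available with the restrictions in $S$, that is, of probability vectors $\lambda$ with $-\sum\lambda_iv_i\in N_S$. By (iii),
$$1/\kappa(S)=\min_i\max_{\lambda\in\Lambda_S}\lambda_i,$$
with the value $0$ if $\Lambda_S$ is empty. This is the reason for working with $1+K$.

Put $B=P\cap(-N)$. By (iii), there are $w_i\in P$ such that
$$b_i:=\frac{v_i+K(Y)w_i}{1+K(Y)}\in B,\qquad i=1,\dots,p.$$
Let $u_d(w)=1-\langle w,d\rangle$, and let $P^\circ$ be the set of those $d$ for which $u_d\ge0$ on $P$. All our upper bounds use the following criterion.

**LEMMA 2.** *Let $S$ be finite. If $u_d(b_i)\le M$ for all $i$ and all $d\in P^\circ\cap T_S$, then $\kappa(S)\le M\kappa(Y)$.*

*Proof.* Taking $d=0$ shows that $M\ge1$. For $d\in P^\circ\cap T_S$ we have $u_d(w_i)\ge0$, so
$$1-\langle v_i,d\rangle=u_d(v_i)\le\kappa(Y)u_d(b_i)\le M\kappa(Y).$$
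By homogeneity, Lemma 1(ii) holds with $K=M\kappa(Y)-1$. □

## SUFFICIENT NUMBERS OF RESTRICTIONS

If $J(a)=\emptyset$, then $K(\emptyset)=K(Y)$ by Lemma 1. In this section we may therefore assume $J(a)\ne\emptyset$.

We use three elementary facts. By Carathéodory's theorem, each point of $N$ is a nonnegative combination of at most $n$ active gradients. For a point of the boundary $\partial N$, at most $n-1$ are needed, since all of them must lie in a supporting hyperplane. Finally, if $z,h\in N$ and $h\ne0$, there is a largest $\tau\ge0$ with $z-\tau h\in N$, and this point lies in $\partial N$.

The first result depends on the number of objectives.

**THEOREM 1.** (a) *If $k\ge n$, there is $S$ with $|S|\le k$ and $\kappa(S)\le\big\lceil p/\lfloor k/n\rfloor\big\rceil\kappa(Y)$.*

(b) *If $p\ge2$, there is $S$ with $|S|\le p(n-1)$ and $K(S)=K(Y)$.*

*Proof.* (a) Divide the $b_i$ into at most $\lfloor k/n\rfloor$ groups of size at most $M=\lceil p/\lfloor k/n\rfloor\rceil$. For the mean $\bar b$ of each group, select at most $n$ restrictions so that $-\bar b\in N_S$. If $d\in P^\circ\cap T_S$, then $u_d(\bar b)\le1$. Since $u_d\ge0$ on $P$, we get $u_d(b_i)\le M$, and Lemma 2 applies.

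(b) It suffices to have $-b_i\in N_S$ for all $i$. Intersect $N$ with a two-dimensional subspace containing $b_1$ and $b_2$. The resulting cone is generated by at most two points of $\partial N$. So a nonempty set of at most $2(n-1)$ active restrictions serves for both $b_1$ and $b_2$. Let $h$ be one of their gradients. Each further $-b_i$ has the form $z+\tau h$ with $z\in\partial N$ and $\tau\ge0$, and requires at most $n-1$ new restrictions. □

The next bound does not involve $p$. Its proof adapts the classical derivation of the Minkowski-Radon asymmetry bound from Helly's theorem. We save two dimensions by projecting from an exposed ray of $N$.

**THEOREM 2.** *There is $S$ with $|S|\le n$ and $\kappa(S)\le(n-1)\kappa(Y)$.*

*Proof.* Rescale the active gradients so that $\langle h_y,d_0\rangle=-1$, and let $h=h_{y_0}$ be one of largest Euclidean norm. The linear function
$$\ell(z)=-\|h\|^2\langle z,d_0\rangle-\langle z,h\rangle$$
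is nonnegative on $N$ and vanishes there exactly on $\mathbb R_+h$.

For $d\in P^\circ$ put $M_d=\max_Bu_d$. Call $d\in P^\circ$ *bad* if $\langle h,d\rangle\le0$ and $M_d>n-1$. By Lemma 2, it suffices to find $S\ni y_0$ with $|S|\le n$ such that $T_S$ contains no bad vector. If there are no bad vectors, take $S=\{y_0\}$.

For bad $d$, consider the compact convex set
$$B_d=\{b\in B\mid u_d(b)\ge M_d/(n-1)\}.$$
Any $n-1$ of these sets have a common point, namely the mean of maximizers over $B$ of the corresponding nonnegative functions $u_d$. Moreover, $u_d>1$ on $B_d$, so
$$\langle z,d\rangle>0\quad\text{for }z\in-B_d\subseteq N.\tag{2}$$
In particular, $-B_d$ does not meet $\mathbb R_+h$, and $\ell>0$ on $-B_d$.

For $\ell(z)>0$, let $\psi(z)$ be the class of $z/\ell(z)$ modulo $\mathbb Rh$. This is a projective map into an affine space of dimension $n-2$, and the sets $\psi(-B_d)$ are compact and convex. By Helly's theorem they have a common point $\psi(z)$, where $z\in N$.

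Replace $z$ by $z-\tau h\in N$ with $\tau$ maximal. This leaves $\psi(z)$ unchanged and puts $z$ in $\partial N$. Let $S$ consist of $y_0$ and at most $n-1$ active indices whose gradients generate $z$.

For each bad $d$, the set $-B_d$ contains a point $\alpha z+\gamma h$ with $\alpha>0$. This point is in $N$, so the maximality of $\tau$ gives $\gamma\ge0$. Hence it is in $N_S$, and (2) shows that $d\notin T_S$. □

To profit from more restrictions, we need a form of Carathéodory's theorem in which $O(nt)$ vectors generate all combinations with coefficients between $1$ and $1+t$. This belongs to the theory of sparsification. Reis and Rothvoss [18] approximate a zonotope to accuracy $1/t$ with $O(nt^2)$ segments. For sums of positive parts of linear forms, Munteanu and Omlor [16] obtain sizes linear in the dimension and in an imbalance parameter, up to logarithmic factors. We cannot afford these factors, so we prove the statement that we need.

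The idea of measuring a Minkowski difference comes from [18]. The functional below is, up to sign, the entropic barrier of Bubeck and Eldan [6]. Penalized extremal problems are also used for sparsification in [11].

Fix $c\in\mathbb R^n$. For a convex set $A$ put
$$I(A,\ell)=\log\int_Ae^{-\langle\ell,x-c\rangle}\,dx,\qquad E(A)=\inf_{\ell\in\mathbb R^n}I(A,\ell).$$
The functional $E$ is monotone under inclusion. When $I(A,\ell)$ is finite, let $\nu_{A,\ell}$ be the probability measure on $A$ with density proportional to $e^{-\langle\ell,x\rangle}$.

We use Borell's inequality [5, Theorem 2.4.6]: there is an absolute constant $C_1$ such that $\|W\|_4\le C_1\|W\|_1$ for every affine function $W$ and every log-concave probability density.

**LEMMA 3.** *There is an absolute constant $\delta_0\in(0,1/4]$ with the following property. Let $A\subseteq A'$ be convex, let $I(A',\ell)$ be finite, and let $\delta=\nu_{A',\ell}(A'\setminus A)\le\delta_0$. If one of $\nu_{A,\ell}$ and $\nu_{A',\ell}$ has barycenter $c$, then*
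$$\delta/2\le E(A')-E(A)\le2\delta.$$

*Proof.* A random variable $W$ with mean $\mu$ and mean absolute deviation $s$ satisfies
$$\log\mathbb E e^W\ge\mu+\tfrac19\min\{s^2,s\}.\tag{3}$$
Indeed, $e^r\ge1+r+r_+^2/2$ and $\mathbb E(W-\mu)_+=s/2$ give $\mathbb Ee^{W-\mu}\ge1+s^2/8$. This proves (3) for $s\le1$. For $s>1$, apply this case to $(W-\mu)/s$ and use Jensen's inequality.

Let $W(x)=-\langle\xi,x-c\rangle$, with $\xi\in\mathbb R^n$. Denote its mean and mean absolute deviation by $\mu,s$ under $\nu_{A,\ell}$, and by $\mu',s'$ under $\nu'=\nu_{A',\ell}$. Put $\theta=C_1\delta^{3/4}$, and take $\delta_0$ so small that $\theta\le1/36$ and $36\theta^2\le\delta/2$ whenever $\delta\le\delta_0$. The inequalities of Hölder and Borell give
$$\int_{A'\setminus A}|W-\mu'|\,d\nu'\le\theta s'.$$
Since $(1-\delta)(\mu-\mu')=-\int_{A'\setminus A}(W-\mu')\,d\nu'$, it follows that
$$|\mu-\mu'|\le2\theta s',\qquad s\ge(1-\theta)s'-|\mu-\mu'|\ge s'/2.$$
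One of $\mu,\mu'$ is zero. Hence $|\mu|\le4\theta s$ and $|\mu'|\le4\theta s'$.

By (3), $\log\mathbb Ee^W\ge-36\theta^2$ under both measures. As $\xi$ is arbitrary, $E(A)$ lies between $I(A,\ell)-36\theta^2$ and $I(A,\ell)$, and the same holds for $A'$. Finally,
$$I(A',\ell)-I(A,\ell)=-\log(1-\delta)\in[\delta,4\delta/3].\qquad\square$$

**LEMMA 4.** *There is an absolute constant $C_0$ with the following property. For all $z_1,\dots,z_m\in\mathbb R^n$ and $t\ge1$, there is $R\subseteq\{1,\dots,m\}$ with $|R|\le C_0nt$ such that*
$$\sum_{j=1}^m\alpha_jz_j\in C_R:=\operatorname{cone}\{z_j\mid j\in R\}\quad\text{whenever all }\alpha_j\in[1,1+t].$$

*Proof.* Replace $z_j$ by $(z_j,1)$ and pass to their span. This at most doubles the dimension, and the conclusion is preserved by projection. So we may assume that the $z_j$ span $\mathbb R^n$ and lie in an open half-space with $0$ on its boundary. Put
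$$\varepsilon=\frac{\delta_0}{8t},\qquad c=8\varepsilon\sum_jz_j,\qquad Z=\sum_j[0,z_j],$$
$$A(R,\tau)=\{x\mid x+\tau Z\subseteq C_R\}\subseteq C_R\qquad(0\le\tau\le1).$$
It suffices to find $R$ with $|R|\le10n/\varepsilon$ and $c\in A(R,1)$.

We first describe $E$ on the sets $A=A(R,\tau)$. If $C_R$ has empty interior, then $E(A)=-\infty$. Otherwise, let $\eta_r$ be the unit outer normals of the facets of $C_R$. Then
$$A=\{x\mid\langle\eta_r,x\rangle\le-\tau H_r\ \ \forall r\},\qquad H_r=\sum_{j=1}^m\langle\eta_r,z_j\rangle_+.\tag{4}$$
This polyhedron contains a translate of $C_R$. Hence $I(A,\ell)$ is finite exactly on the nonempty open cone $\{\ell\mid\langle\ell,z_j\rangle>0\ \forall j\in R\}$. For such $\ell$ it is continuous in $\tau$, so $E(A(R,\tau))$ is upper semicontinuous in $\tau$.

If $c\notin\operatorname{int}A$, then adding to $\ell$ large multiples of a separating functional shows that $E(A)=-\infty$. If $c\in\operatorname{int}A$, then $I(A,\cdot)$ is lower semicontinuous and coercive, and attains its minimum in the above open cone. The gradient vanishes at the minimizer $\ell$, which means that $\nu_{A,\ell}$ has barycenter $c$. The point $c$ is interior to the cone generated by all the $z_j$. Therefore the two maxima below are finite and attained.

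*Step 1.* Let $R_0$ maximize $E(C_R)-\varepsilon|R|/2$. We claim that $|R_0|\le4n/\varepsilon$.

Let $\nu$ be the measure on $C_{R_0}$ with barycenter $c$ described above, and put $\delta_j=\nu(C_{R_0}\setminus C_{R_0\setminus\{j\}})$ for $j\in R_0$. By Carathéodory's theorem, each point belongs to at most $n$ of these differences, so $\sum_{j\in R_0}\delta_j\le n$. If $|R_0|>4n/\varepsilon$, some $\delta_j$ is less than $\varepsilon/4$. By Lemma 3, deleting $j$ lowers $E$ by less than $\varepsilon/2$, which contradicts maximality.

*Step 2.* Let $(R,\tau)$ maximize
$$E(A(R,\tau))+3n\tau-\varepsilon|R|.\tag{5}$$
Comparing with $(R_0,0)$, and then using the maximality of $R_0$, we get
$$E(C_R)+3n-\varepsilon|R|\ \ge\ E(C_{R_0})-\varepsilon|R_0|\ \ge\ E(C_R)-\tfrac\varepsilon2|R|-\tfrac\varepsilon2|R_0|.$$
Thus $|R|\le|R_0|+6n/\varepsilon\le10n/\varepsilon$. Since (5) is finite, $c$ is interior to $A=A(R,\tau)$. It remains to prove that $\tau=1$.

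*Step 3.* Let $\nu=\nu_{A,\ell}$ have barycenter $c$. Let $\omega$ be its density, extended to $\mathbb R^n$ by the same exponential formula. Let $\sigma_r$ be the surface integral of $\omega$ over $A\cap\{\langle\eta_r,x\rangle=-\tau H_r\}$. Put
$$\ell_j=\langle\ell,z_j\rangle,\qquad F_j=\sum_r\sigma_r\langle\eta_r,z_j\rangle_+,\qquad F=\sum_{j=1}^mF_j=\sum_r\sigma_rH_r.$$
The density decays exponentially on $A$. The divergence theorem for the fields $\omega(x)z_j$ and $\omega(x)x$ gives
$$\ell_j=-\sum_r\sigma_r\langle\eta_r,z_j\rangle,\qquad\langle\ell,c\rangle=n+\tau F.\tag{6}$$

We claim that $F_j\le4\varepsilon\ell_j$ for every $j$. If $F_j=0$, this follows from (6). Suppose that $F_j>0$ and $F_j>4\varepsilon\ell_j$. For $A'=A+[0,sz_j]$, integration along the lines parallel to $z_j$ gives
$$\int_{A'\setminus A}\omega\,dx=F_j\int_0^se^{-\zeta\ell_j}\,d\zeta.$$
We can therefore choose $s>0$ so that this integral equals $4\varepsilon$. Lemma 3, with $\delta=4\varepsilon/(1+4\varepsilon)$, yields $E(A')>E(A)+\varepsilon$. But $A'\subseteq A(R\cup\{j\},\tau)$, which contradicts the maximality of (5). This proves the claim.

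Summing over $j$ and using (6), we obtain
$$F\le4\varepsilon\sum_j\ell_j=\tfrac12\langle\ell,c\rangle\le\tfrac12(n+F),$$
so $F\le n$.

*Step 4.* Suppose that $\tau<1$. By (4), the set $A\setminus A(R,\tau+s)$ is covered by strips of widths $sH_r$ along the bounding hyperplanes. The integral of $\omega$ over parallel hyperplane sections of the closed set $A$ is upper semicontinuous. Hence, as $s\downarrow0$,
$$\nu(A\setminus A(R,\tau+s))\le Fs+o(s)\le ns+o(s).$$
By Lemma 3, replacing $\tau$ by $\tau+s$ lowers the first term of (5) by at most $2ns+o(s)$. It raises the second term by $3ns$. This contradicts maximality, so $\tau=1$. □

We combine Lemma 4 with the theorem of Kiefer and Wolfowitz [15]. It states that, for finitely many vectors $x_j$ in a space of dimension $D$, there is a probability vector $\pi$ such that $\xi(x_i)^2\le D\sum_j\pi_j\xi(x_j)^2$ for all $i$ and all linear forms $\xi$. The use of tensor powers follows Barvinok [2].

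**THEOREM 3.** *Let $k\ge n$ and $q\ge1$ be integers, and let $D=\binom{n+q-1}{q}$. There is $S$ with $|S|\le k$ and*
$$\kappa(S)\le\Big(1+\frac{C_0nD}{k}+D^{1/(2q)}\Big)\kappa(Y).$$
*In particular, $L(n,p,k)\le1+C_0n^2/k+\sqrt n$ for every $p$.*

*Proof.* Put $t=k/(C_0n)$. If $t<1$, the assertion follows from Theorem 2, since $D\ge n$. Assume $t\ge1$.

Choose $\pi$ as above for the symmetric tensors $b_j^{\otimes q}$, which lie in a space of dimension $D$. Write $-b_j=\sum_y\mu_{jy}h_y$ as a finite nonnegative combination of active gradients. Apply Lemma 4 to the family of all vectors $\pi_j\mu_{jy}h_y$. We obtain $S\subseteq J(a)$ with $|S|\le k$ such that
$$-\sum_j\alpha_j\pi_jb_j\in N_S\quad\text{whenever all }\alpha_j\in[1,1+t].$$

Let $d\in P^\circ\cap T_S$ and $\xi_j=-\langle b_j,d\rangle$, so that $\xi_j\ge-1$. Take $\alpha_j=1+t$ if $\xi_j>0$, and $\alpha_j=1$ otherwise. From $\sum\alpha_j\pi_j\xi_j\le0$ we get $\sum\pi_j(\xi_j)_+\le1/t$.

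Put $H=\max_j\xi_j$. If $H>D^{1/(2q)}$, then
$$H^{2q}\le D\sum_j\pi_j\xi_j^{2q}\le D\big(H^{2q-1}/t+1\big),$$
and division by $H^{2q-1}$ gives $H\le D/t+D^{1/(2q)}$. The last inequality therefore holds in all cases. Since $u_d(b_j)\le1+H$, Lemma 2 completes the proof. □

## NECESSARY NUMBERS OF RESTRICTIONS

In Theorems 4 and 5 we use programs with $X_0=\mathbb R^n$, $a=0$, linear objectives and finitely many homogeneous linear restrictions. Each has a Slater point, and its objectives are nonnegative on $X_Y$. So the pair is admissible and $\kappa(Y)=1$. Repeating an objective changes nothing, so $L$ is nondecreasing in $p$. We write $\bar x$ for the mean of the coordinates of a vector $x$.

We begin with the exact bounds.

**THEOREM 4.** (a) *If $k<n$, then $L(n,p,k)=\infty$.*

(b) $L(n,p,n)\ge\min\{p,n-1\}$.

(c) *If $n\ge3$ and $k<p(n-1)$, then $L(n,p,k)>1$.*

*Proof.* (a) Take $f_i(x)=x_1+\dots+x_n$ and the restrictions $x_l\ge0$. If one of them is deleted, $0$ is no longer efficient.

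(b) Let $q=\min\{p,n-1\}$. Use the variables $x\in\mathbb R^q$, $s\in\mathbb R$ and $w\in\mathbb R^{n-q-1}$. Take the objectives
$$f_i=s-x_i+\bar x+\sum_lw_l,\qquad i=1,\dots,q,$$
and the restrictions $2x_i\le s$, $-2x_i\le s$ and $w_l\ge0$.

Let $|S|\le n$ and $K(S)<\infty$. Then $S$ contains all the restrictions on $w$, and so at most $q+1$ others. Put $s=0$ and $w=0$. If some restriction $2x_i\le s$ is missing, take $x=e_i$. Otherwise there is an index $i$ such that all the restrictions $-2x_j\le s$, $j\ne i$, are missing, and we take $x=e_i-(1,\dots,1)$.

In both cases the point lies in $X_S$, with $f_i=-1+1/q$ and $f_j=1/q$ for $j\ne i$. Hence $K(S)\ge q-1$.

(c) Take a simple polytope of dimension $n-1$ with at least $p$ vertices, for instance the product of a polygon and a cube. Cut off $p$ vertices by shallow cuts. The resulting polytope $Q$ has $p$ disjoint facets, each a simplex with $n-1$ vertices.

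Place $Q$ in the hyperplane $\{z_n=1\}$ of $\mathbb R^n$, and let $c_i$ be the centroids of these facets. Take $f_i(x)=-\langle c_i,x\rangle$, with one restriction $\langle h,x\rangle\le0$ for each vertex $h$ of $Q$. By Lemma 1, $K(S)=0$ only if every $c_i$ belongs to $N_S$. This requires all $p(n-1)$ vertices of the chosen facets. As there are finitely many sets $S$, the assertion follows. □

The next construction gives the lower bounds for intermediate values of $k$.

**THEOREM 5.** *Let $k\ge n$, $m=\lfloor n/2\rfloor$ and $0\le\delta\le1$. If there are unit vectors $z_1,\dots,z_p\in\mathbb R^m$ with $|\langle z_i,z_j\rangle|\le\delta$ for $i\ne j$, then*
$$\frac1{L(n,p,k)}\le2\delta+\frac{2k}{pn}.$$

*Proof.* Use the variables $x\in\mathbb R^m$ and $w\in\mathbb R^{n-m}$. Take the objectives $f_i=\langle z_i,x\rangle+\bar w$ and the restrictions
$$\langle z_i,x\rangle+w_l\ge0,\qquad1\le i\le p,\quad1\le l\le n-m.$$
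If $|S|\le k$, some index $i$ occurs in at most $k/p$ pairs $(i,l)\in S$. Put $x=-z_i$. Put $w_l=1$ if $(i,l)\in S$, and $w_l=\delta$ otherwise. This point lies in $X_S$, and $\bar w\le\delta+2k/(pn)$.

At this point $f_i=\bar w-1$, while $f_j\le\bar w+\delta$ for all $j$. So (1) gives $1-\bar w\le K(S)(\bar w+\delta)$ whenever $K(S)$ is finite. Hence $1/\kappa(S)\le\bar w+\delta$. □

*Remark 2.* The same ratios occur with conflicting objectives, at the cost of one more variable and one more objective. Given $K_0\ge1$, add a free variable $\zeta$, replace $f_i$ by $f_i+K_0\zeta$, and add the objective $-\zeta$. The Kuhn-Tucker weights become $(\lambda,K_0)/(1+K_0)$ with $\lambda\in\Lambda_S$. By Remark 1, every $\kappa(S)$ is multiplied by $1+K_0$. In particular, the new problem has $K(Y)=K_0$.

## THE PRICE OF THE REDUCTION

We now put the upper and lower bounds together. Recall that $L$ is defined over admissible pairs and that $n\ge2$.

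**THEOREM 6.** *We have $L(n,p,k)=\infty$ for $k<n$, and*
$$L(n,p,n)=\min\{p,n-1\}.$$
*If $n\ge3$ and $p\ge2$, then $L(n,p,k)=1$ if and only if $k\ge p(n-1)$.*

*Proof.* Combine Theorems 1, 2 and 4. □

The last theorem describes the passage between these extreme cases.

**THEOREM 7.** *For $k\ge n$, put $\beta=\log k/\log n$ and*
$$\Theta(r)=1+\min\Big\{\frac{pn}{k},\ \frac{n^2}{k}+\sqrt{\frac nr}\Big\}.$$
*There is an absolute constant $C$ such that, for every $p$,*
$$C^{-1}\,\Theta\big(\beta\min\{\beta,\log n\}\big)\le L(n,p,k)\le C\,\Theta(\beta).$$
*The two bounds differ by a factor $O(\sqrt{\log n})$. For $n\le k\le n^{\beta_0}$ they give*
$$L(n,p,k)\asymp1+\min\Big\{\frac{pn}{k},\ \frac{n^2}{k}+\sqrt n\Big\},$$
*with constants depending only on $\beta_0$.*

*Proof.* Theorem 1(a) gives $L\le1+2pn/k$. In Theorem 3 take $q=\max\{1,\lfloor\beta\rfloor-1\}$, so that $q\ge\beta/3$. Then
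$$\frac{nD}{k}\le\frac{n^{q+1}}{k}\le\max\Big\{\frac{n^2}{k},1\Big\},\qquad D^{1/q}\le\frac{e(n+q)}{q}\le e\Big(1+\frac{3n}{\beta}\Big).$$
This proves the upper bound.

For the lower bound, let $m=\lfloor n/2\rfloor\ge n/3$. Theorem 5, applied to $\min\{p,m\}$ orthonormal vectors, gives
$$L\ge\tfrac16\min\{pn/k,\ n^2/k\}.\tag{7}$$

Put $r=\beta\min\{\beta,\log n\}=\min\{\beta^2,\log k\}$. Two standard constructions show that $\mathbb R^m$ contains $k$ unit vectors with $\delta=O(\sqrt{r/n})$. We may assume $m\ge4$, since $\delta=1$ is always available.

First, take independent random sign vectors divided by $\sqrt m$. By Hoeffding's inequality, a given pair violates the bound $\delta$ with probability at most $2e^{-m\delta^2/2}$. Hence some choice has $\delta\le2\sqrt{(\log k)/m}$.

Second, as in [10], take a prime $s\in[\sqrt m/2,\sqrt m]$ and put $d=\lceil\log k/\log s\rceil$. Since $n\le12s^2\le s^6$, we have $d\le7\beta$. If $d<s$, consider the graphs of the polynomials of degree at most $d$ over $\mathbb F_s$. There are at least $k$ of them, each is an $s$-element subset of $\mathbb F_s^2$, and two of them meet in at most $d$ points. Their normalized indicator vectors have $\delta\le d/s\le14\beta/\sqrt m$. If $d\ge s$, the value $\delta=1$ satisfies the same bound.

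Apply Theorem 5 to $\min\{p,k\}$ vectors from the better family. We get
$$\frac1L\le O\Big(\sqrt{\frac rn}\Big)+\frac{2k}{pn}+\frac2n,$$
and the first term absorbs the last. Thus $L$ is at least a constant multiple of $\min\{pn/k,\sqrt{n/r}\}$. Together with (7) and $L\ge1$, this proves the lower bound. □

For example, let $p=n^2$. The price falls from $n-1$ to the order $\sqrt n$ as $k$ grows from $n$ to $n^{3/2}$. It stays at that order until $k=n^{5/2}$. It then falls like $n^3/k$, and equals $1$ at $k=n^2(n-1)$. For $k$ growing faster than every power of $n$, we have not closed the gap between the two bounds of Theorem 7.

*Remark 3.* The weak $(\Phi,\rho)$-invexity of [9] requires only that $\Phi(x,a,\cdot)$ be strictly quasi-convex. This means that it is quasi-convex, and negative inside every segment with one negative and one nonpositive end value. With this property in (H2), the price is infinite for every $k$, already for $n=p=2$.

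Indeed, let $X_0=\mathbb R^2$, let $Y$ be the unit circle, and take $g(x,y)=\langle x,y\rangle-1$ and $a=0$. No restriction is active. Let $\psi:\mathbb R^2\to[\varepsilon,1]$ be smooth, equal to $1$ for $\|x\|\le1$ and to $\varepsilon$ for $\|x\|\ge1+\varepsilon$. Put
$$f_1(x)=-x_1,\qquad f_2(x)=\psi(x)x_1,\qquad\Phi(x,a,(z,r))=\min\{x_1z_1,\ \psi(x)x_1z_1\}.$$
In its last argument, $\Phi$ is an increasing, sign-preserving function of a linear form, so it is strictly quasi-convex. Both objectives satisfy the inequality of Definition 2, and $K(Y)=1$.

If $|S|\le k$, some unit vector with positive first coordinate makes an angle of at least $\pi/(2k+2)$ with every $y\in S$. Hence, when $(1+\varepsilon)\cos\frac{\pi}{2k+2}\le1$, the set $X_S$ contains a point with $x_1>0$ and $\|x\|=1+\varepsilon$. This gives $K(S)\ge1/\varepsilon$, and $\varepsilon$ can be arbitrarily small.

## REFERENCES

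[1] I. Bárány, M. Katchalski and J. Pach, *Quantitative Helly-type theorems.* Proc. Amer. Math. Soc. **86** (1982), 109–114.

[2] A. Barvinok, *Thrifty approximations of convex bodies by polytopes.* Int. Math. Res. Not. (2014), 4341–4356.

[3] A. Ben-Tal, A. Ben-Israel and E. Rosinger, *A Helly-type theorem and semi-infinite programming.* In: *Constructive Approaches to Mathematical Models*, pp. 127–135. Academic Press, 1979.

[4] J.M. Borwein, *Direct theorems in semi-infinite convex programming.* Math. Programming **21** (1981), 301–318.

[5] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies.* Amer. Math. Soc., 2014.

[6] S. Bubeck and R. Eldan, *The entropic barrier: exponential families, log-concave geometry, and self-concordance.* Math. Oper. Res. **44** (2019), 264–276.

[7] E. Caprari, *ρ-invex functions and (F, ρ)-convex functions: properties and equivalences.* Optimization **52** (2003), 65–74.

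[8] G. Caristi, M. Ferrara and A. Ştefănescu, *Mathematical programming with (Φ, ρ)-invexity.* In: *Generalized Convexity and Related Topics*, pp. 167–176. Lect. Notes in Economics and Math. Systems **583**. Springer, 2006.

[9] G. Caristi, M. Ferrara and A. Ştefănescu, *Semi-infinite multiobjective programming with generalized invexity.* Math. Reports **12(62)** (2010), 217–233.

[10] R.A. DeVore, *Deterministic constructions of compressed sensing matrices.* J. Complexity **23** (2007), 918–925.

[11] O. Friedland, *Variational sparsification, functional Helly theorems, and distance to the cube.* arXiv:2610.36917, 2026.

[12] A.M. Geoffrion, *Proper efficiency and the theory of vector maximization.* J. Math. Anal. Appl. **22** (1968), 618–630.

[13] R. Hettich and K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications.* SIAM Review **35** (1993), 380–429.

[14] P. Kesarwani, P.K. Shukla, J. Dutta and K. Deb, *Approximations for Pareto and proper Pareto solutions and their KKT conditions.* Math. Methods Oper. Res. **96** (2022), 123–148.

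[15] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems.* Canad. J. Math. **12** (1960), 363–366.

[16] A. Munteanu and S. Omlor, *Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation.* arXiv:2406.00328, 2024.

[17] F. Neussel and O. Stein, *On image space transformations in multiobjective optimization.* Preprint, Optimization Online, 2025.

[18] V. Reis and T. Rothvoss, *Linear-size $\ell_1$ sparsifiers.* arXiv:2606.28147, 2026.

[19] P.K. Shukla, J. Dutta, K. Deb and P. Kesarwani, *On a practical notion of Geoffrion proper optimality in multicriteria optimization.* Optimization **69** (2020), 1513–1539.
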